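# A ONE-IDENTITY PROOF OF THE SHARP ERROR BOUND FOR LINEAR MODELS WITH MISSPECIFICATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** A linear model is fitted by least squares to a response containing an unknown bias $h$ from a reproducing kernel Hilbert space. Yue and Hickernell (1999) bounded the integrated mean squared error in terms of $\|h\|$ and exhibited a bias attaining the bound. We prove their theorem by expanding a single square, a device familiar from the inequalities of Bessel and Selberg. The resulting identity gives the bound, its sharpness and all cases of equality together. It needs no orthogonal decomposition, no adjoint operator and no Cauchy–Schwarz inequality.

*Key words and phrases:* Bessel-type inequalities, least squares, model-robust designs, reproducing kernels, worst-case bias.

## 1. Introduction

This note concerns observations of the form

$$y_i=\boldsymbol\theta^\top\boldsymbol g(\boldsymbol x_i)+h(\boldsymbol x_i)+\epsilon_i,\qquad i=1,\ldots,n, \tag{1.1}$$

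taken at the points of a design $\xi_n$ in a region $\mathcal X\subset\mathcal R^s$. The vector $\boldsymbol g=(g_1,\ldots,g_p)^\top$ consists of known, linearly independent, square integrable regressors. The errors are uncorrelated, with mean $0$ and variance $\sigma^2$. The experimenter estimates $\boldsymbol\theta$ as if the bias $h$ were absent, and wishes to know how much harm this can do.

The answer depends on the class $\mathcal H$ of possible biases. Box and Draper (1959) used a finite dimensional class, and Huber (1975) an $\mathcal L_2$ neighbourhood. Yue and Hickernell (1999) took a real Hilbert space with a reproducing kernel $K$, so that

$$K(\cdot,\boldsymbol w)\in\mathcal H,\qquad \langle K(\cdot,\boldsymbol w),h\rangle=h(\boldsymbol w)\qquad\text{for all }\boldsymbol w\in\mathcal X,\ h\in\mathcal H. \tag{1.2}$$

Their Theorem 1 identifies the worst contribution of the bias with the largest eigenvalue of a $p\times p$ matrix. See Hickernell and Liu (2002) for related work on aliasing.

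At the centre of that theorem is an inequality of Bessel type for vectors that need not be orthogonal. Such inequalities go back to Boas (1941) and Bellman (1944), and Montgomery (1978) surveys them together with the associated duality principle. The device of proving them by expanding the squared distance to a well-chosen linear combination is classical. We borrow it from the proof of Selberg's inequality (see Bombieri (1971)), whose cases of equality were determined by Furuta (1991).

Here we apply that device to the design problem, choosing the coefficients so that one identity yields the whole theorem and a converse. Besides (1.2), we use only the fact that a real symmetric matrix $\boldsymbol Q$ satisfies

$$\boldsymbol a^\top\boldsymbol Q\boldsymbol a\le\lambda_{\max}(\boldsymbol Q)\,|\boldsymbol a|^2\qquad\text{for all }\boldsymbol a, \tag{1.3}$$

where $|\cdot|$ is the Euclidean norm. Yue and Hickernell also assume $\int_{\mathcal X}\boldsymbol g(\boldsymbol x)h(\boldsymbol x)\,d\boldsymbol x=\boldsymbol 0$. This makes $\boldsymbol\theta$ identifiable, but is not needed for the bound.

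## 2. Development of the Error Bound

Write $\boldsymbol X=(\boldsymbol g(\boldsymbol x_1),\ldots,\boldsymbol g(\boldsymbol x_n))^\top$, and suppose that $\boldsymbol M=\boldsymbol X^\top\boldsymbol X$ is nonsingular. The loss of the least squares estimator $\hat{\boldsymbol\theta}=\boldsymbol M^{-1}\boldsymbol X^\top\boldsymbol y$ is

$$R(\xi_n,h)=\int_{\mathcal X}E\big[(\hat{\boldsymbol\theta}-\boldsymbol\theta)^\top\boldsymbol g(\boldsymbol x)\big]^2d\boldsymbol x=E\big|\boldsymbol G^{1/2}(\hat{\boldsymbol\theta}-\boldsymbol\theta)\big|^2,$$

where $\boldsymbol G=\int_{\mathcal X}\boldsymbol g(\boldsymbol x)\boldsymbol g^\top(\boldsymbol x)\,d\boldsymbol x$. Let $\boldsymbol h$ and $\boldsymbol k$ be the vectors with entries $h(\boldsymbol x_i)$ and $K(\cdot,\boldsymbol x_i)$, and let $\boldsymbol K=(K(\boldsymbol x_i,\boldsymbol x_j))_{i,j=1}^n$. Put

$$\boldsymbol B=\boldsymbol G^{1/2}\boldsymbol M^{-1}\boldsymbol X^\top,\qquad \boldsymbol Q=\boldsymbol B\boldsymbol K\boldsymbol B^\top,\qquad W_{\boldsymbol a}=\boldsymbol a^\top\boldsymbol B\boldsymbol k\in\mathcal H\quad(\boldsymbol a\in\mathcal R^p).$$

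**Theorem 1.** *Assume* (1.1) *and* (1.2), *and let $\lambda=\lambda_{\max}(\boldsymbol Q)$. Every $h\in\mathcal H$ satisfies*

$$R(\xi_n,h)\le\sigma^2\operatorname{tr}\{\boldsymbol M^{-1}\boldsymbol G\}+\lambda\|h\|^2, \tag{2.1}$$

*with equality whenever $h=W_{\boldsymbol v}$ and $\boldsymbol Q\boldsymbol v=\lambda\boldsymbol v$. If $\lambda>0$ there are no other cases of equality, while if $\lambda=0$ equality holds for every $h$.*

Since $\boldsymbol v$ may have any length, the functions $W_{\boldsymbol v}$ include all constant multiples of Yue and Hickernell's worst-case bias $W$. The statement is therefore their theorem with the last sentence added.

**Proof.** Put $\boldsymbol u=\boldsymbol B\boldsymbol h$. By (1.1), $\boldsymbol G^{1/2}(\hat{\boldsymbol\theta}-\boldsymbol\theta)=\boldsymbol B\boldsymbol\epsilon+\boldsymbol u$, so

$$R(\xi_n,h)=\sigma^2\operatorname{tr}\{\boldsymbol B\boldsymbol B^\top\}+|\boldsymbol u|^2=\sigma^2\operatorname{tr}\{\boldsymbol M^{-1}\boldsymbol G\}+|\boldsymbol u|^2.$$

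Thus the gap in (2.1) is $\lambda\|h\|^2-|\boldsymbol u|^2$. By (1.2), $\|W_{\boldsymbol a}\|^2=\boldsymbol a^\top\boldsymbol Q\boldsymbol a$ for all $\boldsymbol a$, and $\langle W_{\boldsymbol u},h\rangle=\boldsymbol u^\top\boldsymbol B\boldsymbol h=|\boldsymbol u|^2$. In particular $\lambda\ge0$. If $\lambda=0$, then $W_{\boldsymbol u}=0$ by (1.3), so $\boldsymbol u=\boldsymbol 0$ and the gap is zero.

Let $\lambda>0$. Expanding $\|\lambda h-W_{\boldsymbol u}\|^2=\lambda^2\|h\|^2-2\lambda|\boldsymbol u|^2+\boldsymbol u^\top\boldsymbol Q\boldsymbol u$ gives

$$\boxed{\ \lambda\big(\lambda\|h\|^2-|\boldsymbol u|^2\big)=\|\lambda h-W_{\boldsymbol u}\|^2+\boldsymbol u^\top(\lambda\boldsymbol I-\boldsymbol Q)\boldsymbol u.\ } \tag{2.2}$$

Both terms on the right are nonnegative, the second by (1.3). This proves (2.1).

For equality, note that $h=W_{\boldsymbol v}$ implies $\boldsymbol h=\boldsymbol K\boldsymbol B^\top\boldsymbol v$, and hence $\boldsymbol u=\boldsymbol Q\boldsymbol v$. If also $\boldsymbol Q\boldsymbol v=\lambda\boldsymbol v$, both terms on the right of (2.2) vanish. Conversely, a zero gap in (2.2) forces $h=W_{\boldsymbol v}$ with $\boldsymbol v=\boldsymbol u/\lambda$, and then $\boldsymbol Q\boldsymbol v=\boldsymbol u=\lambda\boldsymbol v$. $\square$

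**Remark 1.** No part of the difficulty is hidden in (1.3), because the same identity proves (1.3) for our $\boldsymbol Q$. Let $\mu$ be the maximum of $\boldsymbol a^\top\boldsymbol Q\boldsymbol a$ on the unit sphere, attained at $\boldsymbol v$. Then $\boldsymbol a^\top\boldsymbol Q\boldsymbol a\le\mu|\boldsymbol a|^2$ by definition, so the argument above with $\mu$ in place of $\lambda$ gives $|\boldsymbol u|^2\le\mu\|h\|^2$. For $h=W_{\boldsymbol v}$ this reads $|\boldsymbol Q\boldsymbol v|^2\le\mu^2$, whence

$$|\boldsymbol Q\boldsymbol v-\mu\boldsymbol v|^2=|\boldsymbol Q\boldsymbol v|^2-\mu^2\le0.$$

So $\mu$ is an eigenvalue. It is the largest, since every eigenvalue is a value of $\boldsymbol a^\top\boldsymbol Q\boldsymbol a$ on the unit sphere.

**Remark 2.** The original proof projects $h$ onto the span of the components of $\boldsymbol B\boldsymbol k$ and introduces coordinates $\boldsymbol b$ for the projection. It then rewrites the bias and the norm in those coordinates, and compares $\boldsymbol b^\top\boldsymbol Q^2\boldsymbol b$ with $\boldsymbol b^\top\boldsymbol Q\boldsymbol b$. These steps disappear in (2.2), where the coefficient vector is simply the bias vector $\boldsymbol u$.

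The shortest alternative known to us is the standard duality argument. The map $Th=\boldsymbol B\boldsymbol h$ has adjoint $T^*\boldsymbol a=W_{\boldsymbol a}$, so $TT^*=\boldsymbol Q$, and one quotes $\|T\|^2=\|TT^*\|$. That formula, however, contains the inequality to be proved. Written out, the argument is

$$|\boldsymbol u|^2=\langle W_{\boldsymbol u},h\rangle\le\|W_{\boldsymbol u}\|\,\|h\|\le\lambda^{1/2}|\boldsymbol u|\,\|h\|,$$

followed by cancellation and a check of equality. It uses all our ingredients together with the Cauchy–Schwarz inequality, which itself comes from expanding $\|th-W_{\boldsymbol u}\|^2$ and minimizing over $t$. Identity (2.2) shows that the minimization is unnecessary: the fixed value $t=\lambda$ suffices, and gives the gap exactly.

This second saving is modest. If Cauchy–Schwarz is taken for granted and only the inequality is wanted, the two arguments are about equally long. The advantage of (2.2) is that it rests on less and settles the inequality, its sharpness and the converse at once.

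## 3. Illustrative Examples

The following examples show what (2.2) says for two small models. Neither is needed for the proof.

**Example 1.** *Location model.* Take $\mathcal X=[0,1]^s$ and $\boldsymbol g\equiv1$. Then $\boldsymbol u$ is the scalar $\bar h=n^{-1}\sum_ih(\boldsymbol x_i)$, and

$$W_1=\frac1n\sum_{i=1}^nK(\cdot,\boldsymbol x_i),\qquad \boldsymbol Q=\lambda=\frac1{n^2}\sum_{i,j=1}^nK(\boldsymbol x_i,\boldsymbol x_j).$$

The last term of (2.2) vanishes, so for $\lambda>0$,

$$R(\xi_n,h)=\frac{\sigma^2}{n}+\lambda\|h\|^2-\lambda\big\|h-\lambda^{-1}\bar h\,W_1\big\|^2.$$

**Example 2.** *First-degree model.* Take $\mathcal X=[-1,1]$ and $\boldsymbol g(x)=(1,x)^\top$. Let $\mathcal H$ have the orthonormal basis $P_2(x)=(3x^2-1)/2$, $P_3(x)=(5x^3-3x)/2$, so that $K(x,w)=P_2(x)P_2(w)+P_3(x)P_3(w)$. For the design $\{-t,t\}$ with $0<t\le1$, we have $\boldsymbol G=\operatorname{diag}(2,2/3)$ and $\boldsymbol M=\operatorname{diag}(2,2t^2)$. Hence

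$$W_{\boldsymbol a}=a_1\frac{3t^2-1}{\sqrt2}P_2+a_2\frac{5t^2-3}{\sqrt6}P_3,\qquad \boldsymbol Q=\operatorname{diag}\Big(\frac{(3t^2-1)^2}{2},\ \frac{(5t^2-3)^2}{6}\Big).$$

At $t=1$ we get $\lambda=2$, and the worst-case biases are exactly the multiples of $P_2$. Among these designs, $\lambda$ is smallest where the two diagonal entries cross in $1/3<t^2<3/5$, namely at $t^2=2\sqrt3-3$. There $\boldsymbol Q=\lambda\boldsymbol I$, and every $h\in\mathcal H$ attains the bound. So the worst-case bias need not be unique up to scale.

## 4. Summary

The sharp bound of Yue and Hickernell follows from expanding $\|\lambda h-W_{\boldsymbol u}\|^2$. When $\lambda>0$, this writes the gap in the bound as a sum of two nonnegative terms. They vanish together exactly when $h=W_{\boldsymbol v}$ with $\boldsymbol v$ in the leading eigenspace of $\boldsymbol Q$. The argument allows singular $\boldsymbol K$ and $\boldsymbol Q$ and repeated eigenvalues, and it does not use the completeness of $\mathcal H$.
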